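# The Exact Power of the Dimension in High-Accuracy One-Point Zeroth-Order Optimisation with α ≤ 4/3 Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex and convex-concave problems on $d$-dimensional convex bodies when each oracle call returns one noisy function value. Convexity is assumed only for the mean of the response, and the $\alpha$-th absolute moment of the response is at most $G^\alpha$, where $\alpha\in(1,2]$. Put $q=\alpha/(\alpha-1)$. For every fixed $\gamma>0$ we give a method that reaches accuracy $\varepsilon$ with $\tilde{\mathcal O}\big(d^{\max\{q,\,2+q/2\}+\gamma}(G/\varepsilon)^q\big)$ calls. Up to logarithms, it tolerates adversarial noise of level $\varepsilon/d^{1+\gamma}$. We also prove that $\tilde\Omega\big((dG/\varepsilon)^q\big)$ calls are necessary on every convex body, provided $\varepsilon\le G/(16d^{3/2})$ and $d\ge 32q\ln(dG/\varepsilon)$. In this regime the power of $d$ is therefore exactly $q$ for all $\alpha\le4/3$. It was previously known only to lie between $2$ and $q+1$. For $4/3<\alpha\le2$ a gap remains.

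## 1 Introduction

We consider the non-smooth convex problem

$$\min_{x\in\mathcal X}f(x)\tag{1}$$

and the convex-concave saddle point problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y).\tag{2}$$

A point is an *$\varepsilon$-solution* if $\mathrm{Gap}(x,y)=\sup_{y'}f(x,y')-\inf_{x'}f(x',y)\le\varepsilon$. Problem (1) is the case in which $f$ does not depend on $y$.

### 1.1 Motivation

Under one-point feedback the randomness of a measurement cannot be replayed at a second point. If only an $\alpha$-th moment is finite, estimating a single value to accuracy $\delta$ already takes about $\delta^{-q}$ calls, where $q=\alpha/(\alpha-1)$. The basic question is whether this exponent must also fall on the dimension.

Kornilov et al. [8] obtained the bound $(\sqrt d/\varepsilon)^q$ for two-point feedback and asked whether its dependence on $d$ is optimal. Bashirov, Gasnikov and Lobanov [1] treated one-point feedback and saddle point problems. They obtained $(d/\varepsilon^2)^q$ calls under adversarial noise of level $\varepsilon^2/\sqrt d$.

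For problem (1) with light tails, Fokkema et al. [5] achieved $d^3/\varepsilon^2$. Rajaraman and Han [14] proved the high-accuracy lower bound $d^{5/2}/\varepsilon^2$. Obozov, Dvinskikh and Gasnikov [10] reduced the upper exponent to $2+1/\sqrt2$ for $\alpha=2$. For $\alpha<2$ they showed that the power of $1/\varepsilon$ is $q$, and they listed the exact power of $d$ as an open problem. As $\alpha\to1$, their lower exponent stays at $2$ while their upper exponent tends to infinity.

### 1.2 Contribution

We resolve this problem at high accuracy for $\alpha\le4/3$, for both (1) and (2). At high accuracy we also improve both exponents of [10] for every $\alpha<12/7$.

| Source | Setup | Upper bound | Lower bound |
|---|---|---|---|
| [1] | (1), (2) | $(dGM_2R/\varepsilon^2)^q$ | none |
| [10, Theorem 4] | (1) | $d^{\min\{q+1,\,(9q+4)/8\}}(G/\varepsilon)^q$ | $d^{\max\{2,\,3-q/4\}}(G/\varepsilon)^q$ |
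| This paper | (1), (2) | $d^{\max\{q,\,2+q/2\}+\gamma}(G/\varepsilon)^q$ | $d^{q}(G/\varepsilon)^q$ |

*Table 1: One-point oracle complexity up to logarithms, with $\gamma>0$ arbitrary and fixed. In [1], $M_2$ is a Lipschitz constant and $R$ a radius. The lower bound of [10] needs $\varepsilon\lesssim Gd^{-1/4}$. Ours needs $d\gtrsim q\ln(dG/\varepsilon)$ and $\varepsilon\lesssim Gd^{-3/2}$, or $\varepsilon\lesssim Gd^{-1/2}$ on a ball.*

Both bounds come from relating heavy tails to adversarial noise. Risteski and Li [15] showed that adversarial errors above roughly $\varepsilon/d$ prevent efficient optimisation at high accuracy. Unbiased heavy-tailed noise can imitate such errors for about $(dG/\varepsilon)^q$ calls, which gives the lower bound.

The upper bound is the main difficulty. For $\alpha\le4/3$ the whole run must cost little more than *one* evaluation at accuracy $\varepsilon/d$. We show that roughly $\tau^4$ evaluations at accuracy $\tau\varepsilon/d$ suffice, simultaneously for all $\tau$.

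**Earlier ideas that we use.** The hard function follows [15] and the wall of [4], and hiding a mean in a rare event is classical [3]. Absorbing gradient noise through the Gaussian width of a level set appears in [10]. Our estimator is of multilevel type [6]. Paing and Jacot [11] used such estimators to show that smooth convex optimisation can cost as much as one accurate *gradient*. Our auxiliary iterates are related to sliding [9] and elastic averaging [17]. Lemma A.1 combines a positivity argument of Hu [7] with a degree truncation in the spirit of Pisier [13]. Its role resembles that of the non-symmetric $MM^*$ estimates in [2, 12].

### 1.3 Paper organisation

Section 2 describes the model, and Section 3 states the results. Appendix A contains technical lemmas, and Appendix B analyses the method. Appendix C derives the upper and lower bounds for the noisy oracle.

## 2 Preliminaries

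**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $B(R)$ for the centred ball of radius $R$. The vectors $Z,Z',Z''$ are standard Gaussian, and independent unless stated otherwise. Throughout, $0<\varepsilon\le G$, $q=\alpha/(\alpha-1)$ and $L=\ln(dG/\varepsilon)$.

### 2.1 Assumptions on the objective function and the oracle

**Assumption 2.1 (Convexity).** The sets $\mathcal X,\mathcal Y\subset\mathbb R^d$, $d\ge3$, are known convex bodies. The Borel function $f$ is convex in $x$ and concave in $y$ on $\mathcal X\times\mathcal Y$.

Blocks of unequal dimension are padded with dummy coordinates. No Lipschitz condition is imposed.

**Assumption 2.2 (One-point oracle).** A call at $z\in\mathcal X\times\mathcal Y$ returns a number $F$ such that

$$\big|\mathbb E[F\mid\text{past}]-f(z)\big|\le\Delta,\qquad \mathbb E\big[|F|^\alpha\mid\text{past}\big]\le G^\alpha.$$

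Here $\Delta\le G$ is the adversarial noise level, so $|f|\le2G$. We count only oracle calls.

### 2.2 Clipping and batching

**Lemma 2.3.** *Let $\delta>0$ satisfy $2\Delta\le\delta\le2G$, and put $\lambda=G(4G/\delta)^{q-1}$. The mean of $\mathcal O_\alpha\big((G/\delta)^q\ln(2/\beta)\big)$ responses at $z$, each clipped to $[-\lambda,\lambda]$, is within $\delta$ of $f(z)$ with probability at least $1-\beta$.*

*Proof.* Clipping changes the conditional mean by at most $G^\alpha\lambda^{1-\alpha}=\delta/4$. The clipped second moment is at most $G^\alpha\lambda^{2-\alpha}=\lambda\delta/4$. By Freedman's inequality, $\mathcal O((\lambda/\delta)\ln(2/\beta))$ samples reduce the martingale error to $\delta/4$. ∎

This lets us work with a simpler oracle.

**Definition 2.4 (Adjustable oracle).** A *request* consists of a point $z$ and a tolerance $\delta$. The answer is any number within $\delta$ of $f(z)$. It may depend on all requests made so far.

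## 3 Main results

The method maintains a Gaussian distribution that is nearly optimal on average, and in whose coordinates a level set has Gaussian width $\tilde{\mathcal O}(d)$. It has two components.

The first is a gradient method that keeps levels of precision separate. Coarse evaluations give a frequent estimate $h_t$. Fine evaluations give rare corrections $g_{t,j}$, which act on auxiliary points $z_{t,j}$:

$$\begin{aligned}x_{t+1}&=\Pi\Big(x_t-\eta\Big[h_t+\sum\nolimits_j\kappa_j(x_t-z_{t,j})\Big]\Big),\\ z_{t+1,j}&=z_{t,j}-\eta\big[g_{t,j}+\kappa_j(z_{t,j}-x_t)\big].\end{aligned}\tag{3}$$

Here $\Pi$ is the projection onto a ball. The noise of a correction reaches $x_t$ as a small, slowly decaying force, whose effect is controlled by the width.

The second component repairs the Gaussian when the accuracy is halved. It works in a fixed number of rounds, each of which divides the number of badly scaled directions by a small power of $d$. Pseudocode for both components is in Appendix B.

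### 3.1 Convex case

**Theorem 3.1 (Upper bound).** *For every $\alpha\in(1,2]$ and $\gamma>0$ there is $C=C(\alpha,\gamma)$ with the following property. Let Assumptions 2.1 and 2.2 hold with $\Delta\le\varepsilon/(Cd^{1+\gamma}L^C)$. Then an $\varepsilon$-solution of (1) can be found with probability at least $1-\beta$ using at most*

$$C\,d^{\max\{q,\;2+q/2\}+\gamma}\Big(\frac G\varepsilon\Big)^{q}L^C\ln^3\frac2\beta\quad\text{calls.}\tag{4}$$

**Theorem 3.2 (Lower bound).** *Let $B(R_0)\subseteq\mathcal X\subseteq B(R)$, and suppose that*

$$\varepsilon\le\frac{GR_0}{16R\sqrt d},\qquad d\ge32qL,\qquad 0\le\mu\le\min\Big\{\frac{\varepsilon}{R_0^2},\frac{G}{2R^2}\Big\}.$$

*Consider any randomised algorithm that makes at most $\frac18\big(\frac{dG}{128qL\varepsilon}\big)^q$ calls. There are a $\mu$-strongly convex $f$ and an oracle $F=f(x,\xi)$ with i.i.d. $\xi$, satisfying Assumption 2.2 with $\Delta=0$, for which it fails to find an $\varepsilon$-solution with probability at least $3/4$.*

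By John's theorem, an affine change of variables gives $R/R_0\le d$ for every convex body. Hence the two theorems imply the following.

**Corollary 3.3 (Exact power).** *Fix $\alpha\in(1,4/3]$ and $k>3/2$. Let $\varepsilon=Gd^{-k}$ and $\Delta=0$. On every convex body, the minimax number of calls for success probability $2/3$ is*

$$d^{\,q+o(1)}(G/\varepsilon)^q,\qquad d\to\infty.$$

*On a Euclidean ball it suffices that $k>1/2$.*

The upper bound applies in particular when every realisation $f(\cdot,\xi)$ is convex and Lipschitz, as assumed in [1]. The lower bound is not claimed for that subclass. It uses the model of [10], in which only the mean is required to be convex.

### 3.2 Strongly convex case

Taking $R_0=\min\{R,\sqrt{\varepsilon/\mu}\}$ shows that strong convexity does not remove the obstruction at high accuracy.

**Corollary 3.4.** *Let $\mathcal X=B(R)$, $d\ge32qL$, $\mu R^2\le G/2$ and $\sqrt d\,\max\{\varepsilon,R\sqrt{\mu\varepsilon}\}\le G/16$. Then the lower bound of Theorem 3.2 holds for $\mu$-strongly convex functions. For $\alpha\le4/3$ it is matched by (4) up to $d^\gamma$ and logarithms.*

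### 3.3 Saddle point problems

**Theorem 3.5.** *Under the hypotheses of Theorem 3.1, an $\varepsilon$-solution of (2) can be found with probability at least $1-\beta$ within the budget (4).*

Since (2) contains (1), Corollary 3.3 also holds for saddle point problems.

### 3.4 Zeroth-order oracle with adversarial noise

Both upper bounds follow from a statement about deterministic error bounds.

**Theorem 3.6.** *For every $\gamma>0$ there is $C=C(\gamma)$ such that the following holds with $M=Cd^\gamma L^C$. Let Assumption 2.1 hold and $|f|\le2G$. With an adjustable oracle, Algorithm 2 finds an $\varepsilon$-solution of (2) with probability at least $9/10$. All its tolerances lie in $[\varepsilon/(Md),2G]$. For every $\tau>0$, the expected number of requests with tolerance at most $\tau\varepsilon/d$ is at most*

$$M\min\{\tau^4,\;d\tau^2\}.$$

The admissible noise level in Theorems 3.1 and 3.5 is nearly maximal at high accuracy. Noise of level $\varepsilon/d^{1-\gamma}$ forces a superpolynomial number of calls [15]; see also Appendix C.2.

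## 4 Conclusion

For $\alpha\le4/3$ and polynomially small accuracy as in Corollary 3.3, optimisation costs as much as estimating one value to accuracy $\varepsilon/d$, up to a factor $d^{o(1)}$. The exact power for $4/3<\alpha\le2$ remains open, and for $\alpha>12/7$ the bounds of [10] for problem (1) are better than ours. We have not tried to minimise running time or the number of sequential rounds.

## A Technical lemmas

### A.1 A Gaussian comparison inequality

A *gradient map* is a random vector $Y=\nabla\Psi(Z)$ with $\Psi$ convex and of polynomial growth. By Gaussian integration by parts, $\mathbb E[YZ^\top]$ is symmetric and positive semidefinite.

**Lemma A.1.** *Let $Y$ be a centred gradient map, $W=\mathbb E[YZ^\top]$, and let $\phi$ be convex and of polynomial growth. Let $r>0$, $n_0\in\mathbb N$, $\Lambda=16n_0^2$ and $\xi\sim\mathcal N\big(0,\frac{r^2}4I+\frac r\Lambda W\big)$. Then*

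$$2\,\mathbb E\phi(\xi)\le\mathbb E\phi(rZ)+\mathbb E\phi(Y)+2^{-n_0}S,\qquad S=\|Y\|_{L^2}\|\nabla\phi(\xi)\|_{L^2}.$$

*Proof.* Write $\xi=\frac r2Z'+\xi'$, where $\mathbb E[Z'Z^\top]=tI$ and $\xi'$ is independent of $(Z,Z')$. Let $H$ be the Hessian of $x\mapsto\mathbb E\phi(x+\xi)$ at $0$, and put $\chi(t)=\mathbb E\langle\nabla\phi(\xi),Y\rangle$. For smooth $\phi$ and $\Psi$, Gaussian interpolation gives

$$\chi'(t)=\tfrac r2\,\mathbb E\operatorname{tr}\big(\nabla^2\phi(\xi)\nabla^2\Psi(Z)\big)\ge0.$$

By mollification, $\chi$ is non-decreasing in general.

Expand $\mathbb E[\nabla\phi(\xi)\mid Z']$ and $Y$ in Hermite polynomials. Since $\mathbb EY=0$, we obtain $\chi(t)=\sum_{j\ge1}a_jt^j$ with $\sum|a_j|\le S$ and $a_1=\frac r2\operatorname{tr}(HW)$. On $[0,\frac12]$, the Taylor polynomial of degree $n_0$ is therefore bounded in absolute value by $\chi(\frac12)+2^{-n_0}S$. Markov's polynomial inequality on this interval reads $|p'|\le4n_0^2\max|p|$. Hence

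$$\tfrac{2r}\Lambda\operatorname{tr}(HW)\le\chi(\tfrac12)+2^{-n_0}S.$$

Take $t=\frac12$ and use the tangent plane of $\phi$ at $\xi$ twice:

$$\mathbb E\phi(rZ')+\mathbb E\phi(Y)\ge2\,\mathbb E\phi(\xi)+\tfrac{r^2}2\operatorname{tr}H+\chi(\tfrac12)-2\,\mathbb E\langle\nabla\phi(\xi),\xi\rangle.$$

Finally, $2\,\mathbb E\langle\nabla\phi(\xi),\xi\rangle=\frac{r^2}2\operatorname{tr}H+\frac{2r}\Lambda\operatorname{tr}(HW)$. ∎

### A.2 Extension to the whole space

Until the end of Appendix B we normalise $G=1$ and fix an integer $J\ge1$. A quantity is *polynomial* if it is at most $(d/\varepsilon)^{C}$, and $\tilde{\mathcal O}$ hides a factor $CL^C$. In both cases $C$ depends only on $J$. By John's theorem, we assume $B(1)\subseteq\mathcal X,\mathcal Y\subseteq B(d)$.

**Lemma A.2.** *There is a convex-concave function $\Phi(x,y)=f_0(x,y)+p(x)-p'(y)$ on $\mathbb R^d\times\mathbb R^d$ with the following properties.*

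1. *$|f_0|\le2$, and at most one request for $f$ evaluates $f_0$ with the same tolerance.*
2. *The functions $p,p'\ge0$ are known, convex and zero at the origin. Both lie between $\lambda_0\|\cdot\|^2-P_0$ and $2\lambda_0\|\cdot\|^2+P_0$, where $\lambda_0,P_0\ge1$ are polynomial.*
3. *$\Phi$ has a saddle point with value in $[-2,2]$. An $\varepsilon/2$-solution for $\Phi$ yields an $\varepsilon$-solution of (2) without further requests.*

*Proof.* Let $\theta=\varepsilon/48$, $\mathcal X'=(1-3\theta)\mathcal X$ and $\delta(x)=\operatorname{dist}(x,\mathcal X')$. Since $\mathcal X'+B(3\theta)\subseteq\mathcal X$, the subgradients of $f(\cdot,y)$ have norm at most $4/\theta$ on $\{\delta\le2\theta\}$.

Take a smooth cutoff $\varphi$ with values in $[0,1]$ and polynomially bounded first and second derivatives, equal to $1$ on $\{\delta\le\theta\}$ and to $0$ on $\{\delta\ge2\theta\}$. Put

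$$p(x)=P_1\Big[\delta(x)+\big(\delta(x)+\theta(\|x\|^2/d^2-1)\big)_+\Big],\qquad\lambda_0=P_1\theta/d^2.$$

Define $\mathcal Y',\varphi',p'$ likewise, and let $f_0=\varphi(x)\varphi'(y)f(x,y)$. Items 1 and 2 follow for any large polynomial $P_1$.

By the product rule, the distributional Hessian of $f_0$ in $x$ is positive semidefinite up to a polynomially bounded term supported on $\{\theta<\delta<2\theta\}$. On this set $\nabla^2p\succeq2\lambda_0I$. So $\Phi$ is convex in $x$ when $P_1$ is large, and similarly concave in $y$.

Choose $P_1$ also larger than the Lipschitz constant of $f_0$. Then projecting $x$ onto $\mathcal X'$ does not increase $\Phi$, and projecting $y$ onto $\mathcal Y'$ does not decrease it. On $\mathcal X'\times\mathcal Y'$ we have $\Phi=f$. Thus a saddle point on this product is a global one, and projection does not increase the gap. By convexity and $|f|\le2$, enlarging the comparators from $\mathcal X'\times\mathcal Y'$ to $\mathcal X\times\mathcal Y$ adds at most $24\theta=\varepsilon/2$. ∎

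### A.3 Positions

In the analysis we subtract a constant so that the saddle value of $\Phi$ is $0$. The function $\Phi^*(g,y)=\sup_x[\langle g,x\rangle-\Phi(x,y)]$ is finite and jointly convex.

**Definition A.3.** An *$x$-position with parameters $(A,r)$* is a triple $(x^\circ,\Sigma,\bar y)$ with $\Sigma\succ0$ such that:

- (a) $\sup_y\mathbb E\Phi(x^\circ+\Sigma^{1/2}Z,y)\le A$;
- (b) for some $\Gamma\succ0$ we have $\mathbb E\Phi^*(\Gamma^{1/2}Z,\bar y)\le A$, and all eigenvalues of $\Gamma\Sigma$ are at least $r^2$.

It has *profile $(b,k)$* if, in addition, at most $k$ of these eigenvalues are below $b^2r^2$. A *$y$-position* $(y^\circ,\Sigma_y,\bar x)$ is defined in the same way for $-\Phi$, with the variables exchanged. The algorithm never needs to know $\Gamma$.

The definition is affine invariant, so we use *standard coordinates*, in which $x^\circ=0$ and $\Sigma=I$. Put $D_0=A/r$ and $V(x)=\Phi(x,\bar y)+A$, and let $V^*$ be the conjugate of $V$. By Jensen's inequality, the expectation in (b) is monotone in $\Gamma$. Therefore

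$$V\ge0,\qquad V(0)\le\mathbb EV(Z)\le2A,\qquad\mathbb EV^*(rZ)\le0.\tag{5}$$

For a $y$-position the corresponding function is $V'(y)=A-\Phi(\bar x,y)$.

**Lemma A.4.** *The set $K=\{V\le3A\}$ satisfies $\mathbb E\sup_{x\in K}\langle Z,x\rangle\le3D_0$ and $K\subseteq B(8D_0)$. Every $x\in\mathbb R^d$ belongs to $(1+V(x)/A)K$.*

*Proof.* On $K$ we have $r\langle Z,x\rangle\le V^*(rZ)+3A$, which bounds the width. Since $0\in K$, the width is at least $\|x\|/\sqrt{2\pi}$ for every $x\in K$. Finally, for $\theta=A/(A+V(x))$, convexity gives $V(\theta x)\le2A+\theta V(x)\le3A$. ∎

## B Convergence analysis

In Sections B.1–B.4 we are given an $x$-position and a $y$-position with common parameters $(A,r)$, both in standard coordinates. The numbers $A^{\pm1},r^{\pm1}$, the coordinate changes and their inverses are polynomial; this is checked in Section B.5.

Each subroutine may fail with probability $\beta_0=1/(C_JL)$, for a large constant $C_J$. Markov's inequality at this level costs only a factor $\tilde{\mathcal O}(1)$. The relative accuracy $\zeta$ is always small enough that terms $\tilde{\mathcal O}(\zeta)$ are below any required absolute constant, and $1/\zeta$ is polynomial. The hidden factors depend on $\zeta$ only through $\ln(1/\zeta)$, so such a choice is possible.

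### B.1 The learner

A *learner* for the variable $x$ has parameters $\zeta$ and $D$. At step $t$, the calling procedure specifies from the past a vector $l_t$ and the law of a pair $(X_t,Y_t)$. The target gradient is

$$\nabla_t=l_t+\mathbb E_t\nabla_x\Phi(X_t+\zeta Z_t,Y_t),$$

where $\mathbb E_t$ is the expectation given the past.

The learner projects onto a centred ball fixed before the run. In all applications, its radius and the vectors $l_t,X_t$ have polynomial fourth moments, independently of the horizon $T$. We take $T$ to be a sufficiently large polynomial. Learners for $y$ are symmetric.

Set

$$\sigma_j=2^j\zeta r,\qquad\kappa_j=\frac{\sigma_j^2}{\zeta A},\qquad\eta=\frac{D^2}{\zeta AT},\qquad\pi_j=\eta\kappa_j\min\{4^j,d\}.$$

Let $n=\mathcal O_J(L)$ be the least index with $\zeta\sigma_n\ge2$. A level $j<n$ is *fine* if $4^j<d$, and *coarse* otherwise.

> **Algorithm 1: Learner**
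>
> Start with $x_1=0$ and $z_{1,j}=0$. For $t=1,\dots,T$:
>
> 1. Draw $(X_t,Y_t)$ and an independent $Z_t$.
> 2. Use nested indicators $\chi_{t,0}\le\dots\le\chi_{t,n-1}$ with means $\pi_j$. For $j=n-1,\dots,0$, reveal $\chi_{t,j}$. If it equals $1$, request the value $\hat f_{t,j}$ of $f_0(X_t+\zeta Z_t,Y_t)$ with tolerance $\zeta\sigma_j$. Put $\hat f_{t,n}=0$.
> 3. Put $\xi_{t,j}=\zeta^{-1}(\hat f_{t,j}-\hat f_{t,j+1})Z_t$ and $g_{t,j}=\chi_{t,j}\xi_{t,j}/\pi_j$.
> 4. Put $h_t=l_t+\nabla p(X_t+\zeta Z_t)+\sum_{j\text{ coarse}}g_{t,j}$, and apply (3) over the fine levels.

The expected number of requests with tolerance $2^j\zeta^2r$ is

$$T\pi_j=(D/D_0)^2\min\{16^j,\;d\,4^j\},\tag{6}$$

which does not depend on $T$.

**Lemma B.1.** *There are random vectors $N_t$ and a random variable $\mathcal R$ with*

$$|\langle N_t,x\rangle|\le\tilde{\mathcal O}(\zeta)\,(A+V(x))\ \text{ for all }x,\qquad\mathbb E\mathcal R\le\tilde{\mathcal O}(\zeta A),$$

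*such that, for all $x$ in the learner's ball,*

$$\frac1T\sum_t\langle\nabla_t+N_t,\,x_t-x\rangle\le\mathcal R+\tilde{\mathcal O}(\zeta A)\frac{\|x\|^2}{D^2}.$$

*Proof.* For the analysis, define the unrequested answers by continuing the oracle fictitiously through all levels. Given the past, the vectors $\xi_{t,j}$ are then independent of the indicators at steps $t,t+1,\dots$

Let $\bar\xi_{t,j}=\mathbb E_t\xi_{t,j}$. For every $u$ we have $|\langle\xi_{t,j},u\rangle|\le3\sigma_j|\langle Z_t,u\rangle|$. Thus $\|\bar\xi_{t,j}\|\le3\sigma_j$, and $\xi_{t,j}-\bar\xi_{t,j}$ is conditionally sub-Gaussian with parameter $\mathcal O(\sigma_j)$. Telescoping and Gaussian integration by parts give

$$\nabla_t=\mathbb E_th_t+\sum_{j\text{ fine}}\bar\xi_{t,j}+e_t,\qquad\|e_t\|\le\zeta r.$$

*Step 1: the noise of the fine levels.* Split $z_{t,j}=\bar z_{t,j}+\tilde z_{t,j}$, where

$$\kappa_j\tilde z_{t,j}=-4^{-j}\sum_{i<t}(1-\eta\kappa_j)^{t-1-i}\chi_{i,j}(\xi_{i,j}-\bar\xi_{i,j}).$$

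Given all indicators, this vector is sub-Gaussian with squared parameter $\mathcal O(16^{-j}\sigma_j^2S_{t,j})$, where

$$S_{t,j}=\sum_{i<t}(1-\eta\kappa_j)^{2(t-1-i)}\chi_{i,j}.$$

This is a sum of independent variables in $[0,1]$ with mean at most $4^j$. By Chernoff's bound, the parameter is $\tilde{\mathcal O}(\zeta r)$ outside an event of any prescribed inverse polynomial probability.

We use Talagrand's comparison inequality [16, Section 8.6]. If $N$ is a centred sub-Gaussian vector with parameter $\sigma$, then with probability at least $1-2e^{-u^2}$,

$$\sup_{x\in K}|\langle N,x\rangle|\le C\sigma\Big(\mathbb E\sup_{x\in K}\langle Z,x\rangle+u\sup_{x\in K}\|x\|\Big).$$

Put $N'_t=-\sum_j\kappa_j\tilde z_{t,j}$. By Lemma A.4, $\sup_K|\langle N'_t,\cdot\rangle|\le\tilde{\mathcal O}(\zeta A)$ on an event $\mathcal G_t$ whose complement has arbitrarily small inverse polynomial probability. Define $N_t=N'_t\mathbf 1_{\mathcal G_t}-e_t$. Lemma A.4 gives the claimed bound on $N_t$.

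*Step 2: regret.* The state $\mathbf w_t=(x_t,(\bar z_{t,j})_j)$ takes projected steps of size $\eta$ along $-\mathbf F_t$, where

$$\mathbf F_t=\Big(h_t+N'_t+\sum_j\kappa_j(x_t-\bar z_{t,j}),\ \ \big(\chi_{t,j}\bar\xi_{t,j}/\pi_j+\kappa_j(\bar z_{t,j}-x_t)\big)_j\Big).$$

Let $\bar{\mathbf F}_t=\mathbb E_t\mathbf F_t$, $\mathbf d_t=\mathbf F_t-\bar{\mathbf F}_t$ and $\mathbf w=(x,\dots,x)$. Telescoping $\|\mathbf w_t-\mathbf w\|^2$ and applying Young's inequality to $\langle\sum_t\mathbf d_t,\mathbf w\rangle$ gives

$$\sum_t\langle\bar{\mathbf F}_t,\mathbf w_t-\mathbf w\rangle\le\frac{\|\mathbf w\|^2}\eta+\eta\sum_t\big(\|\bar{\mathbf F}_t\|^2+\|\mathbf d_t\|^2\big)+\frac\eta2\Big\|\sum_t\mathbf d_t\Big\|^2-\sum_t\langle\mathbf d_t,\mathbf w_t\rangle.\tag{7}$$

Put $\mathcal E_t=\sum_j\kappa_j\|x_t-\bar z_{t,j}\|^2$. Since $\|\bar\xi_{t,j}\|^2/\kappa_j\le9\zeta A$,

$$\langle\bar{\mathbf F}_t,\mathbf w_t-\mathbf w\rangle\ge\langle\nabla_t-e_t+N'_t,\,x_t-x\rangle+\tfrac12\mathcal E_t-5n\zeta A.$$

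The right side of (7) is bounded as follows.

- For large $T$, $\eta\|\bar{\mathbf F}_t\|^2$ is at most $\frac12\mathcal E_t$ plus a term of mean at most $\zeta A$. Indeed, $\mathbb E_th_t$, $\bar\xi_{t,j}$ and $N'_t$ have polynomial second moments independent of $T$.
- A coarse level has $\eta\,\mathbb E\|g_{t,j}\|^2\le9\eta\sigma_j^2d/\pi_j=9\zeta A$. A fine level contributes at most $9\eta\sigma_j^2/\pi_j\le9\zeta A$. Hence $\eta\,\mathbb E\|\mathbf d_t\|^2=\tilde{\mathcal O}(\zeta A)$.
- The $\mathbf d_t$ are martingale differences. So $\mathbb E\|\sum_t\mathbf d_t\|^2=\sum_t\mathbb E\|\mathbf d_t\|^2$, and the last sum has mean zero.

By Hölder's inequality, discarding $N'_t$ outside $\mathcal G_t$ costs at most $\zeta A$ per step in expectation, uniformly over the ball. Dividing by $T$ finishes the proof. ∎

### B.2 Solving an auxiliary game

Let $\rho\in\{0,\frac12\}$ and $1\le a\le D_0/d$. Let $\hat P$ be an orthogonal projector of rank at most $m'$, where $1\le m'\le d$, and put $\kappa'=A/(a^2m')$. For $w=(c,U)$ with $c\in\mathbb R^d$ and $\|U\|_F\le a\|\hat P\|_F$, define

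$$\mathcal L(w;y)=\mathbb E\Phi(c+UZ'+\rho Z,\,y)+\tfrac{\kappa'}2\|U-a\hat P\|_F^2.$$

For $\rho=0$ and $\hat P=0$ this is the game $\Phi$.

**Lemma B.2.** *Let $\omega\in(0,\frac12]$, with $1/\omega$ polynomial. Two learners with $D=D_0$ and $\zeta=\omega/\tilde{\mathcal O}(1)$ suffice to find, with probability at least $1-\beta_0$, a point with duality gap at most $6\omega A$ for $\mathcal L$.*

*Proof.* Put $\bar w=(\bar x/2,0)$. Convexity and property (a) give

$$\mathcal L(w;\bar y)\ge V(c)-A,\qquad\mathcal L(\bar w;y)\le\tfrac32A-\tfrac12V'(y).\tag{8}$$

A saddle point exists by coercivity. Its value $\mathcal L^*$ lies in $[0,\frac32A]$, because $\Phi$ has value $0$. By (8), it belongs to $\mathcal S=\{V(c)\le6A,\ V'(y)\le6A\}$. So does $(\bar w,\bar y)$, since $|\Phi(\bar x,\bar y)|\le A$.

*Step 1: smoothing.* Define $\mathcal L_\zeta$ by replacing $\rho$ with $(1-\zeta)\rho+\zeta$ and $y$ with $y+\zeta Z''$. Convexity, concavity and property (a) of both positions give

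$$\begin{aligned}\mathcal L_\zeta((1-\zeta)w;y)&\le(1-\zeta)\mathcal L(w;y)+\tfrac32\zeta A,\\ \mathcal L_\zeta(w;(1-\zeta)y)&\ge(1-\zeta)\mathcal L(w;y)-\zeta A.\end{aligned}\tag{9}$$

Both arguments of $\Phi$ now contain an independent Gaussian summand of covariance $\zeta^2I$. We can therefore run learners on $\nabla_c\mathcal L_\zeta$ and $-\nabla_y\mathcal L_\zeta$, using the balls $B(56D_0)$.

Update $U$ by projected stochastic gradient descent with step $\eta/d$ and direction $h_tZ_t'^\top+\kappa'(U_t-a\hat P)$. Here $h_t$ and $Z'_t$ come from the learner for $c$. Omitting the fine levels causes a bias of Frobenius norm at most $2\zeta r\sqrt d$, by Bessel's inequality for the orthonormal entries of $Z_tZ_t'^\top$. The second moment of the direction, multiplied by $\eta/d$, is $\tilde{\mathcal O}(\zeta A)$. The domain has diameter at most $2a\sqrt d$. As in (7), the expected maximal average regret for $U$ is at most

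$$\frac{a^2d^2}{\eta T}+\tilde{\mathcal O}(\zeta A)+4a\zeta rd=\tilde{\mathcal O}(\zeta A).$$

*Step 2: the restricted gap.* Let

$$\Xi=\sup_{(w,y)\in\mathcal S}\frac1T\sum_t[\mathcal L(w_t;y)-\mathcal L(w;y_t)],\qquad\mathcal V=\mathbb E\frac1T\sum_t[V(c_t)+V'(y_t)].$$

Add the three regret bounds at the comparator $(1-\zeta)(w,y)$. By (9) and Lemma A.4, $\mathbb E\Xi\le\tilde{\mathcal O}(\zeta)(A+\mathcal V)$. By (8), $\mathbb E\Xi\ge\frac12\mathcal V-\frac52A$. Hence $\mathcal V=\mathcal O(A)$ and $\mathbb E\Xi=\tilde{\mathcal O}(\zeta A)$. Since $\mathcal S$ contains a saddle point, $\Xi\ge0$. Markov's inequality gives $\Xi\le\omega A$ with probability at least $1-\beta_0$.

*Step 3: the full gap.* On this event the averaged iterates $(w',y')$ satisfy $\mathcal L(w';y)\le\mathcal L^*+\omega A$ and $\mathcal L(w;y')\ge\mathcal L^*-\omega A$ on $\mathcal S$. Output

$$(\hat w,\hat y)=(1-\omega)(w',y')+\omega(\bar w,\bar y).$$

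By (8), the concave function $\mathcal L(\hat w;\cdot)$ is at most $\mathcal L^*+\frac52\omega A$ on $\{V'\le6A\}$, and below $\mathcal L^*$ on $\{V'=6A\}$. It is at least $\mathcal L^*$ at the saddle point, so it is below $\mathcal L^*$ on $\{V'>6A\}$. The same argument gives $\mathcal L(\cdot;\hat y)\ge\mathcal L^*-\frac72\omega A$ everywhere. ∎

### B.3 Locating the exceptional directions

**Lemma B.3.** *Let the $x$-position have profile $(b,k)$, with $1\le b=\tilde{\mathcal O}(1)$ and $1\le k\le d$. Put $s=br/2$ and $m=\lceil k/\zeta^2\rceil$.*

1. *There are a matrix $0\preceq Q\preceq I$ and a centred gradient map $Y_1$ with $\mathbb E[Y_1Z^\top]=\frac s2(I-Q)$ and $\mathbb E\Phi^*(Y_1,\bar y)\le4A$.*
2. *Learners with $\sum D^2=\mathcal O(\zeta^{-2}D_0^2)$ suffice to compute an orthogonal projector $\hat P$ of rank at most $m$ such that $\|(I-\hat P)Q\|_F^2=\tilde{\mathcal O}(\zeta k)$ with probability at least $1-\beta_0$.*

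*Proof.* *Step 1: the exact problem.* Let $P$ project onto the eigenvectors of $\Gamma$ with eigenvalues below $b^2r^2$. Then $\operatorname{rank}P\le k$ and $\mathbb EV^*(2s(I-P)Z)\le0$. Put $\kappa=s^2k/A$ and

$$\psi(c,u;Z)=V(c)+V(c+u)-s\langle Z,c+u\rangle+\tfrac\kappa2\|u\|^2.$$

The inequalities of Fenchel and Young give

$$s\langle Z,c+u\rangle\le\tfrac12V(c+u)+\tfrac\kappa4\|u\|^2+s\langle PZ,c\rangle+\Theta(Z),\tag{10}$$

where $\Theta(Z)=\frac12V^*(2s(I-P)Z)+s^2\|PZ\|^2/\kappa$ has mean at most $A$.

Let $c^*$ minimise $\mathbb E\min_u\psi(c,u;Z)$, with inner minimiser $u^*(Z)$ and optimal value $\psi_{\min}$. By (5) and (10), $-A\le\psi_{\min}\le4A$, and

$$V(c^*)+\tfrac12\mathbb EV(c^*+u^*)+\tfrac\kappa4\mathbb E\|u^*\|^2\le5A,\qquad s\,\mathbb E\langle Z,u^*\rangle\le6A.\tag{11}$$

We have $c^*+u^*=\operatorname{prox}_{V/\kappa}(c^*+sZ/\kappa)$. By Moreau's decomposition, $v=\kappa u^*/s$ and $Z-v$ are both $1$-Lipschitz gradient maps. Thus $Q=\mathbb E[vZ^\top]$ satisfies $0\preceq Q\preceq I$. By (11), $\operatorname{tr}Q\le6k$ and $\mathbb E\|v\|^2\le20k$.

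With $Y=s(Z-v)$, the optimality conditions are

$$Y\in\partial V(c^*+u^*),\qquad-\mathbb EY=s\,\mathbb Ev\in\partial V(c^*).\tag{12}$$

Since $V\ge0$, they imply $\mathbb EV^*(Y)+V^*(-\mathbb EY)\le\mathbb E\langle Y,u^*\rangle\le6A$. So $Y_1=\frac12(Y-\mathbb EY)$ has $\mathbb EV^*(Y_1)\le3A$, which proves item 1.

*Step 2: the sampled problem.* Draw $Z_1,\dots,Z_m$. For $w=(c,u_1,\dots,u_m)$ put $\hat\psi(w)=\frac1m\sum_i\psi(c,u_i;Z_i)$. Let $w^*$ have components $c^*$ and $u_i^*=u^*(Z_i)$, so that $\mathbb E\hat\psi(w^*)=\psi_{\min}$.

Define $\hat\psi_\zeta$ by replacing $V$ with $\mathbb EV(\cdot+\zeta Z')$. By convexity and (5),

$$\hat\psi\le\hat\psi_\zeta,\qquad\hat\psi_\zeta((1-\zeta)w^*)\le(1-\zeta)\hat\psi(w^*)+4\zeta A.$$

Run one learner with $D=D_0$ on $\frac12\nabla_c\hat\psi_\zeta$. Its point $X_t$ is $c_t$ with probability $\frac12$, and otherwise $c_t+u_{t,i}$ for a uniform $i$. For each $i$, run a learner with $D^2=A/\kappa=4D_0^2/(b^2k)$ on $m\nabla_{u_i}\hat\psi_\zeta$. All learners use $Y_t=\bar y$. The balls are chosen to contain the comparators; for $u_i$, a polynomial multiple of $1+\|Z_i\|$ is a sufficient radius.

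Put $\mathcal V=\mathbb E\frac1T\sum_t\big[V(c_t)+\frac1m\sum_iV(c_t+u_{t,i})\big]$. Apply Lemma B.1, writing $u=(c+u)-c$ in the terms containing $N_t$. Together with (11), this gives

$$\mathbb E\frac1T\sum_t\hat\psi(w_t)\le\psi_{\min}+\tilde{\mathcal O}(\zeta)(A+\mathcal V).\tag{13}$$

Let $\bar Z$ and $\bar v$ be the sample means of $Z_i$ and $v_i=v(Z_i)$. The quantity $\|P\bar Z\|+\|\bar v-\mathbb Ev\|$ has mean $\mathcal O(\zeta)$ and is $2\zeta$-Lipschitz in the sample. By Gaussian concentration, it is $\tilde{\mathcal O}(\zeta)$ except with arbitrarily small inverse polynomial probability. Lemma A.4 gives $s\|c\|\le4b(A+V(c))$. Therefore

$$\mathbb E\Big[s\big(\|P\bar Z\|+\|\bar v-\mathbb Ev\|\big)\big(\|c_t\|+\|c^*\|\big)\Big]\le\tilde{\mathcal O}(\zeta)\big(A+\mathbb EV(c_t)\big).\tag{14}$$

By (10) and (14), the left side of (13) is at least $\frac12\mathcal V-A-\tilde{\mathcal O}(\zeta)(A+\mathcal V)$. Hence $\mathcal V=\mathcal O(A)$.

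The subgradient inequalities from (12) give, for every $w$,

$$\hat\psi(w)-\hat\psi(w^*)\ge\frac\kappa{2m}\sum_i\|u_i-u_i^*\|^2-s\langle\bar v-\mathbb Ev,\,c-c^*\rangle.$$

Put $\hat v_i=\frac\kappa{sT}\sum_tu_{t,i}$. Combining the last inequality with (13) and (14),

$$\mathbb E\frac1m\sum_i\|\hat v_i-v_i\|^2=\tilde{\mathcal O}(\zeta k).\tag{15}$$

*Step 3: the subspace.* Let $\hat P$ project onto the span of the $\hat v_i$. Let the columns of $O$ be the top $k'=\min\{d,\lceil k/\zeta\rceil\}$ orthonormal eigenvectors of $Q$. Since $(I-\hat P)\hat v_i=0$,

$$\|(I-\hat P)Q\|_F\le\|Q(I-OO^\top)\|_F+\Big\|QO-\frac1m\sum_iv_iZ_i^\top O\Big\|_F+\Big\|\frac1m\sum_i(v_i-\hat v_i)Z_i^\top O\Big\|_F.$$

We bound the squares of the three terms.

- The first is zero if $k'=d$, and otherwise at most $(\operatorname{tr}Q)^2/k'\le36\zeta k$.
- The second has mean at most $\frac1m\mathbb E[\|v\|^2\|O^\top Z\|^2]=\mathcal O(kk'/m)=\mathcal O(\zeta k)$. Here $\mathbb E\|v\|^4=\mathcal O(k^2)$ by concentration.
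- The third is at most $\frac1m\sum_i\|v_i-\hat v_i\|^2$ times $\frac1m\|[O^\top Z_1,\dots,O^\top Z_m]\|_{\rm op}^2$. The last factor has mean $\mathcal O(1)$ because $k'\le m$.

Item 2 follows from (15) and Markov's inequality. ∎

### B.4 Improving a position

Fix $n_0=\mathcal O_J(L)$ large enough, as specified in the proof below, and put $\Lambda=16n_0^2$.

**Lemma B.4.** *Let the $x$-position have profile $(b,k)$, with $\Lambda\le b=\tilde{\mathcal O}(1)$, $b^2\le D_0/d$ and $1\le k\le d$. With probability at least $1-2\beta_0$, one application each of Lemmas B.3 and B.2 yields an $x$-position with*

$$\text{parameters }(5A,\;r/18)\quad\text{and profile }\big(\sqrt{b/\Lambda},\;kd^{-1/J}\big).$$

*Its covariance is at least $\Sigma/4$. All learners used have $1/\zeta=\tilde{\mathcal O}(d^{3/J})$.*

*Proof.* Put $a=\sqrt{b/\Lambda}$. Apply Lemma B.3 with $\zeta=d^{-1/J}/\tilde{\mathcal O}(1)$ to obtain $\hat P$. Then apply Lemma B.2 with $\rho=\frac12$, $m'=\min\{m,d\}$ and $\omega=\zeta^3\le\frac1{12}$ to obtain $(\hat c,\hat U,\hat y)$. The new position is

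$$x^\circ_+=\hat c,\qquad\Sigma_+=\tfrac14I+\hat U\hat U^\top,\qquad\bar y_+=\tfrac12(\bar y+\hat y).$$

Property (a) holds because $\mathcal L^*+6\omega A\le2A$. It remains to construct a matrix $\Gamma_+$ for property (b).

*Step 1: a second gradient map.* Let $(c,U)$ be an unconstrained minimiser of $\mathcal L(\cdot;\hat y)$. Put $X=c+UZ'+Z/2$, let $H$ be the Hessian of $\mathbb E\Phi(X,\hat y)$ in $c$, and let $\bar H=H/\kappa'$. The optimality conditions are $\mathbb E\nabla_x\Phi(X,\hat y)=0$ and $HU=\kappa'(a\hat P-U)$. Thus

$$U=a(I+\bar H)^{-1}\hat P.$$

In particular $U$ is feasible, $\operatorname{tr}(U^\top HU)\le A/4$, and $\frac{\kappa'}2\|U-a\hat P\|_F^2\le A/2$. The gap bound and strong convexity in $U$ give

$$\mathbb E\Phi(X,\hat y)\ge-A,\qquad a^{-2}\|U-\hat U\|_F^2\le12\omega m'\le24\zeta k.\tag{16}$$

Use the tangent plane at $X$ and integrate by parts:

$$A\ge\mathbb E\Phi(Z,\hat y)\ge\mathbb E\Phi(X,\hat y)+\tfrac14\operatorname{tr}H-\operatorname{tr}(U^\top HU).$$

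Hence $\operatorname{tr}H\le9A$. The vector $Y_2=\mathbb E[\nabla_x\Phi(X,\hat y)\mid Z]$ is a centred gradient map with $\mathbb E[Y_2Z^\top]=H/2$. By Jensen's inequality and Fenchel's equality,

$$\mathbb E\Phi^*(Y_2,\hat y)\le\operatorname{tr}(U^\top HU)+\tfrac14\operatorname{tr}H-\mathbb E\Phi(X,\hat y)\le4A.$$

In particular, $\Phi^*(0,\hat y)\le4A$.

*Step 2: Gaussian comparison.* Put $Y=\frac12(Y_1+Y_2)$ and $\phi=\Phi^*(\cdot,\bar y_+)$. Joint convexity of $\Phi^*$ gives $\mathbb E\phi(Y)\le4A$ and $\mathbb E\phi(rZ/2)\le4A$. Apply Lemma A.1 with $r/2$ in place of $r$.

The factor $S$ in that lemma is polynomial, with a bound independent of $b$ and $n_0$. Indeed, in the original coordinates Lemma A.2 gives $\Phi^*(g,y)\ge\|g\|^2/(8\lambda_0)-P_0-4$, which bounds $\|Y\|_{L^2}$. It also shows that the maximiser $\nabla\phi(g)$ has norm at most a polynomial multiple of $1+\|g\|$. We choose $n_0$ so that $2^{-n_0}S\le A$. Then $\mathbb E\phi(\Gamma_+^{1/2}Z)\le5A$ for

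$$\Gamma_+=\frac{r^2}{16}I+\frac r{8\Lambda}\big(s(I-Q)+H\big)\succeq\frac{a^2r^2}{16}\big(a^{-2}I+(I-Q)+\bar H\big).\tag{17}$$

The last step uses $\kappa'\ge A/(bd)\ge s$.

*Step 3: eigenvalues.* All eigenvalues of $\Gamma_+\Sigma_+$ are at least $r^2/64$. For every $x$,

$$x^\top(I+\hat U\hat U^\top)^{-1}x=\min_u\big[\|x-\hat Uu\|^2+\|u\|^2\big]\le\|x-\hat Ux/a\|^2+a^{-2}\|x\|^2.$$

Moreover,

$$x-\hat Ux/a=(I+\bar H)^{-1}\big[\bar Hx+(I-\hat P)(I-Q)x+(I-\hat P)Qx\big]+(U-\hat U)x/a.$$

It follows that

$$\tfrac14\Sigma_+^{-1}\preceq a^{-2}I+4\big(\bar H+(I-Q)+R_+\big),$$

where $R_+=Q(I-\hat P)Q+a^{-2}(U-\hat U)^\top(U-\hat U)$.

By Lemma B.3 and (16), $\operatorname{tr}R_+=\tilde{\mathcal O}(\zeta k)$. Choose the logarithmic factor in $\zeta$ so that $a^2\operatorname{tr}R_+\le kd^{-1/J}$. Then $x^\top R_+x\le a^{-2}\|x\|^2$ on a subspace of codimension at most $kd^{-1/J}$. On that subspace, (17) gives

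$$x^\top\Gamma_+x\ge\frac{a^2r^2}{320}\,x^\top\Sigma_+^{-1}x.$$

Since $320<18^2$, the Courant–Fischer theorem gives the claimed profile. ∎

### B.5 Proof of Theorem 3.6

Put $J=\lceil26/\gamma\rceil$, $C_1=8\cdot450^{J+1}$, $b_0=(C_1\Lambda)^{2^{J+1}}$ and $\theta=5^{-J-1}/4$.

> **Algorithm 2: Main method**
>
> Set $A=2P_0+8$. Start both positions with centre $0$, covariance $\frac A{4\lambda_0d}I$ and $\bar x=\bar y=0$. While $A>\varepsilon/4$:
>
> 1. Set $r=A/(b_0^2d)$. Use Lemma B.2 to find $(\hat x,\hat y)$ with gap at most $A/4$ for $\Phi$.
> 2. Starting from the profile $(b_0,d)$, perform $J+1$ rounds. In each round, apply Lemma B.4 to both positions.
> 3. Replace $(x^\circ,\Sigma,\bar y)$ by $\big((1-\theta)\hat x+\theta x^\circ,\ \theta^2\Sigma,\ (1-\theta)\hat y+\theta\bar y\big)$. Do the same for $y$, and halve $A$.
>
> Convert $(x^\circ,\bar y)$ into a solution of (2) by Lemma A.2.

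**Correctness.** We show that every stage starts with positions of parameters $(A,r)$. Initially this follows from Lemma A.2 with $\Gamma=(A\lambda_0/d)I$, for which $\Gamma\Sigma=(A/(2d))^2I$.

Every position has profile $(b_0,d)$. The rounds produce the profiles $(b_i,d^{1-i/J})$, where $\Lambda b_{i+1}=\sqrt{\Lambda b_i}$. Thus $b_{J+1}\ge C_1$, and $\Lambda\le b_i\le b_0$ for $i\le J$. Also $D_0\ge b_0^2d$ throughout. So Lemma B.4 applies in every round.

After the last round, fewer than one eigenvalue is exceptional. The positions therefore have parameters $\big(5^{J+1}A,\;C_1r/18^{J+1}\big)$. In Step 3, replace $\Gamma$ by $\theta^2\Gamma$. By convexity, the new parameters are

$$A/4+\theta\,5^{J+1}A=A/2,\qquad\theta^2C_1r/18^{J+1}=r/2,$$

as required.

There are $\mathcal O(L)$ stages, and each shrinks $\Sigma$ by at most a factor depending on $J$. Property (a) and Lemma A.2 bound $x^\circ$ and $\Sigma$ from above. Hence all coordinate changes and their inverses are polynomial, with bounds independent of $b_0$.

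By the choice of $\beta_0$, all subroutines succeed with probability at least $9/10$. In that case the final point has gap at most $2A\le\varepsilon/2$ for $\Phi$.

**Number of requests.** The count (6) holds whether or not the subroutines succeed. All learners have $1/r=\tilde{\mathcal O}(d/\varepsilon)$ and $1/\zeta=\tilde{\mathcal O}(d^{3/J})$. Together they satisfy $\sum(D/D_0)^2=\tilde{\mathcal O}(d^{2/J})$.

A tolerance $2^j\zeta^2r\le\tau\varepsilon/d$ requires $2^j\le\tau\,\tilde{\mathcal O}(d^{6/J})$. This gives the lower limit on tolerances. Summing (6) over these $j$ gives at most $\tilde{\mathcal O}(d^{26/J})\min\{\tau^4,d\tau^2\}$ requests in expectation. ∎

## C Missing proofs for the noisy oracle

### C.1 Proof of Theorems 3.1 and 3.5

Apply Theorem 3.6 with $\gamma/(q+1)$ in place of $\gamma$. Answer each request by Lemma 2.3, which is allowed when $\Delta\le\varepsilon/(2Md)$.

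Projecting each answer onto $[f(z)-\delta,f(z)+\delta]$ would give an adjustable oracle. The expected number of requests is polynomial in $dG/\varepsilon$. An inverse polynomial failure probability per request therefore makes the real and projected runs coincide with probability at least $19/20$.

Group the tolerances into $\mathcal O(L)$ dyadic classes $\tau\varepsilon/d$ with $\tau\ge1/M$. The expected cost of a class is

$$\mathcal O(ML)\,\min\{\tau^{4-q},\,d\tau^{2-q}\}\Big(\frac{dG}\varepsilon\Big)^q.$$

For $q\ge4$ the minimum is at most $M^{q-4}$. For $2\le q<4$ it is at most $d^{2-q/2}$, its value at $\tau=\sqrt d$. Stop the run at twenty times the resulting bound on its expected cost. It then succeeds with probability at least $4/5$, conditionally on any earlier history.

To reach confidence $1-\beta$, generate $\mathcal O(\ln(2/\beta))$ candidates at accuracy $\varepsilon/8$. For each candidate $(x,y)$, run the method $\mathcal O(\ln(2/\beta))$ times on each of the convex functions $f(\cdot,y)$ and $-f(x,\cdot)$ at the same accuracy. Evaluate all outputs to accuracy $\varepsilon/8$ by Lemma 2.3, and use the best values to estimate the gap.

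With probability at least $1-\beta$, some candidate has gap at most $\varepsilon/8$, and every estimate lies in $[\mathrm{Gap}-\varepsilon/2,\ \mathrm{Gap}+\varepsilon/4]$. The candidate with the smallest estimate is then an $\varepsilon$-solution. The total cost is within (4). ∎

### C.2 Proof of Theorem 3.2

Put $c^2=4qL/d$, so that $1/d\le c^2\le1/8$. For a unit vector $e$, let

$$h_e(x)=\max\{\langle u,x\rangle:\ \|u\|\le1,\ \langle u,e\rangle\le c\},$$

and define

$$\begin{aligned}f_e(x)&=4\varepsilon\max\Big\{-\frac{\langle e,x\rangle}{R_0},\ \frac{h_e(x)}{cR_0}-2\Big\}+\frac\mu2\|x\|^2,\\ \bar f(x)&=4\varepsilon\max\Big\{0,\ \frac{\|x\|}{cR_0}-2\Big\}+\frac\mu2\|x\|^2.\end{aligned}$$

The function $f_e$ is $\mu$-strongly convex. On $\mathcal X$, both functions are bounded in absolute value by $4\varepsilon R/(cR_0)+\mu R^2/2\le G/2$. Since $h_e(e)=c$, we have $f_e(R_0e)\le-\frac72\varepsilon$.

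Call $x$ *typical* if $|\langle e,x\rangle|\le c\|x\|$. At a typical point, $h_e(x)=\|x\|$. If also $\|x\|\ge4cR_0$, the second term attains both maxima, and $f_e(x)=\bar f(x)$. Hence every typical point satisfies

$$|f_e(x)-\bar f(x)|\le\delta:=16c^2\varepsilon\le2\varepsilon.$$

In particular $f_e(x)\ge-2\varepsilon$, so no typical point is an $\varepsilon$-solution.

Let $\tilde f_e$ equal $\bar f$ at typical points and $f_e$ elsewhere. Put $\pi=(2\delta/G)^q\le1$ and

$$f(x,\xi)=\tilde f_e(x)+\frac\xi\pi\big(f_e(x)-\tilde f_e(x)\big),\qquad\xi\sim\mathrm{Bernoulli}(\pi).$$

This oracle has mean $f_e$, and its $L^\alpha$ norm is at most $G/2+\delta\pi^{-1/q}=G$.

The budget in the theorem is $T\le1/(8\pi)\le\exp(qL)$. With probability at least $7/8$, all $T$ draws of $\xi$ are zero.

Draw $e$ uniformly from the sphere, and consider the run in which the algorithm receives exact values of $\bar f$. Its queries and its output are independent of $e$. By concentration on the sphere, they are all typical except with probability

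$$2(T+1)\exp(-dc^2/2)\le4\exp(-qL)\le\tfrac18.$$

When both events occur, the real run coincides with this one and fails. Averaging over $e$ gives a fixed instance with failure probability at least $3/4$. ∎

The same construction recovers the obstruction of [15] quoted in Section 3.4. For $16\varepsilon/d\le\Delta\le2\varepsilon$, take $c^2=\Delta/(16\varepsilon)$ and use the deterministic oracle $\tilde f_e$. Under the same condition on $\varepsilon$, every algorithm with $T+1\le\frac18\exp\big(d\Delta/(32\varepsilon)\big)$ fails with probability at least $3/4$ on some instance.
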